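# The Price of Vulnerability: Tight Worst-Case Bounds for Best-Response Preference-CFR

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-CFR (Pref-CFR) trains strategies with a chosen style. A player with vulnerability degree $\beta$ follows a preferred strategy while its average regret is at most $\beta$, and otherwise plays an action of largest regret. Ju et al. (2025) claim that in normal-form games the resulting exploitability is at most $\beta$.

We disprove this claim and find the exact replacement for two-player zero-sum matrix games with payoffs in $[0,1]$ and simultaneous updates. If both players use the rule with $0<\beta\le1/6$, the worst-case limiting exploitability is $(1+\beta)^2/8$. We also find the worst-case duality gap when the opponent instead uses the best-response update with preference degrees in $[1,\kappa]$. As $\beta\to0$, it tends to $\kappa/4$ for $\kappa\le3$ and to $1-(\kappa-1)^{-2}$ for $\kappa\ge3$. The bounds are attained by $3\times4$ games and approached on open sets of $5\times5$ games and initial strategies. In extensive-form games with best-response updates, a tolerance $0<\beta\le1/4$ at the two opening decisions can produce a strategy that loses at least $1-2\beta$. All of these games depend on $\beta$.

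## 1 Introduction

Counterfactual Regret Minimization (CFR; Zinkevich et al., 2007) underlies the strongest poker programs (Bowling et al., 2015; Brown & Sandholm, 2019). Users of such programs may want a recognizable style as well as strong play, and may accept a small loss to obtain it. Pref-CFR (Ju et al., 2025) offers two controls for this purpose. The **preference degree** $\delta$ says which actions to favor, and the **vulnerability degree** $\beta$ says how much may be lost.

The method is useful only if the second control is reliable. This raises two questions about its best-response (BR) updates, which its authors recommend and use in their poker experiments.

First, how large can the loss be in a matrix game? With no tolerance and equal preferences, the BR update is Fictitious Play (FP), which converges in zero-sum games. One might expect a small tolerance to have a small effect.

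Second, what happens in a game tree? In the Texas Hold'em experiments of Ju et al., the tolerance is placed at one opening decision. One might expect its cost to be confined to that decision.

Both expectations fail. For zero-sum matrix games with payoffs in $[0,1]$ and simultaneous updates, we compute the worst case exactly (Theorem 4.1). Suppose the opponent has no tolerance and has preference degrees up to 5, the value Ju et al. adopt. As $\beta\to0$, the worst-case loss of the stylized strategy tends to $15/16$. Losses arbitrarily close to the worst case occur on open sets of games and initial strategies, under any tie-breaking (Theorem 4.2). In game trees, the worst-case loss tends to 1 even if only one information set has a tolerance (Theorem 4.3).

**Related Work**

Two lines of work are closest to ours. One studies the convergence of FP in zero-sum games, and the other studies its regret.

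Robinson (1951) proved convergence. Daskalakis & Pan (2014), Wang (2025), and Abernethy et al. (2026) constructed slow runs. The last of these has gap $\Theta(T^{-1/k})$ for any integer $k\ge2$, with unique best responses after the first round. Moon (2026) showed that the averages need not settle at one equilibrium. In all these examples the gap tends to zero. It also does so under vanishing best-response errors (Leslie & Collins, 2006), and Viossat & Zapechelnyuk (2013) interpret potential-based no-regret dynamics in this way. Ju et al. (2024) proposed FP as the local rule in CFR.

Fudenberg & Kreps (1993) showed that FP can miscoordinate forever in a non-zero-sum game. Fudenberg & Levine (1995) and Monderer et al. (1997) showed that its average regret vanishes when switches are infrequent. It is folklore that an alternating adversary defeats FP. Suitable mixing avoids this problem (Blackwell, 1956; Hart & Mas-Colell, 2001).

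We show that the vulnerability rule can itself generate the alternating adversary in zero-sum self-play, and we determine how much damage it can do. We borrow two techniques. Rescaling to continuous time follows Harris (1998) and Benaïm et al. (2005). An action played once to set the initial scores appears in Wang (2025) and Abernethy et al. (2026).

## 2 Notation and Preliminaries

### 2.1 Game Theory

All games are finite, two-player and zero-sum. Payoffs lie in $[0,1]$. Player 1 maximizes and player 2 minimizes.

#### 2.1.1 Normal-Form Games

Let $A\in[0,1]^{m\times n}$ be the payoff matrix. In round $t$, the players simultaneously choose mixed strategies $x_t$ and $y_t$. Their cumulative regrets are

$$
R_t(i)=\sum_{l\le t}\big[(Ay_l)_i-x_l^\top Ay_l\big],\qquad
S_t(j)=\sum_{l\le t}\big[x_l^\top Ay_l-(x_l^\top A)_j\big].
$$

The output after $T$ rounds is the pair of averages $(\bar x_T,\bar y_T)$.

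#### 2.1.2 Extensive-Form Games

We assume perfect recall. The counterfactual value of an action at an information set is its expected payoff under the current continuation strategies, weighted by the reach probability of the opponent and chance. The player's own reach probability is omitted. CFR accumulates regrets from these values and applies a local rule at each information set. Its output is the average strategy, weighted by the player's own reach probability.

#### 2.1.3 Distance from Nash Equilibrium

Let $u$ be the expected payoff and $v^*$ the value of the game. Define

$$
\mathrm{Gap}_T=\max_xu(x,\bar y_T)-\min_yu(\bar x_T,y),\qquad
\mathrm{Loss}_T=v^*-\min_yu(\bar x_T,y).
$$

Then $\mathrm{Loss}_T\le\mathrm{Gap}_T\le1$. The exploitability of Ju et al. is $\mathrm{Gap}_T/2$. In a matrix game,

$$
T\cdot\mathrm{Gap}_T=\max_iR_T(i)+\max_jS_T(j).
$$

### 2.2 Preference-CFR

We study the two BR updates as printed by Ju et al. (2025). Here $R_t$ denotes the local regret vector.

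- **Rule P** (their Equation 14). Play an action maximizing $\delta(a)R_t(a)$, where $\delta(a)\ge1$.
- **Rule V** (their Equations 15–16). If $\max_aR_t(a)>\beta t$, play an action maximizing $R_t(a)$. Otherwise play a fixed default strategy $d$.

We call $\beta$ the tolerance. Their default is proportional to $\delta-1$, so preferring a single action makes it pure. Our upper bound allows any default, and our examples use pure ones.

The **standard run** applies the rules to zero regrets in round 1 and breaks all ties in favor of the first-listed action.

## 3 Motivation

### 3.1 A Small Tolerance Acts as a Clock

For $0<\beta<1/2$, consider

$$
A=\begin{pmatrix}1/2-\beta&0\\1/2+\beta&1\end{pmatrix}.
$$

Player 1 uses Rule V with default row 1, and player 2 uses Rule P with equal degrees. The standard run begins with $(1,1)$. The regret of row 2 becomes $2\beta$, which exceeds the allowance, and column 2 takes the lead. The next round is therefore $(2,2)$. The allowance has now caught up and the columns are tied, so the cycle repeats.

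Player 1's average regret tends to $\beta$, as intended. Player 2 is always one step late, and its average regret tends to $1/4-\beta/2$. The frequency of the oscillation is the ratio of $\beta$ to a payoff difference, so it need not be small when $\beta$ is.

### 3.2 Where Blackwell's Argument Applies

The argument for the claimed guarantee translates Blackwell's target cone by $\beta$ (Ju et al., 2025, Appendix B.3). This works if actions are mixed in proportion to $\delta(a)(R_t(a)-\beta t)^+$. The standard calculation then shows that $\sum_a\delta(a)[(R_t(a)-\beta t)^+]^2$ grows by at most $4\sum_a\delta(a)$ per round, giving regret at most $\beta t+O(\sqrt t)$.

An argmax does not satisfy the orthogonality condition used in that calculation. Rules P and V therefore need a different analysis.

## 4 Results

### 4.1 The Price of Vulnerability

In matrix games, player 1 uses Rule V with tolerance $\beta$. We consider two settings.

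- **One-sided:** $0<\beta<1$, and player 2 uses Rule P with degrees in $[1,\kappa]$.
- **Two-sided:** $0<\beta\le1/6$, and player 2 uses Rule V with tolerance $\beta_2\in[0,\beta]$. Here we set $\kappa=1$.

With the convention $1/0=\infty$, define

$$
s_*=\min\Big\{\frac{1-\beta}2,\frac1{\kappa-1}\Big\},\qquad
W(\kappa,\beta)=\beta+\kappa s_*(1-\beta-s_*).
$$

**Theorem 4.1.** *In either setting, for every matrix in $[0,1]^{m\times n}$ and all defaults, first-round strategies and tie-breaking,*

$$
\limsup_{T\to\infty}\mathrm{Gap}_T\le W(\kappa,\beta).
$$

*There is a $3\times4$ game, with suitable degrees and pure defaults, whose standard run satisfies $\mathrm{Loss}_T\to W(\kappa,\beta)$.*

Since $W(1,\beta)=(1+\beta)^2/4$, the worst-case exploitability in the two-sided setting is $(1+\beta)^2/8$. In the one-sided setting, small tolerances give the following values.

| $\kappa$ | 1 | 2 | 3 | 5 | 10 |
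|---|---|---|---|---|---|
| $\lim_{\beta\to0}W(\kappa,\beta)$ | $1/4$ | $1/2$ | $3/4$ | $15/16$ | $80/81$ |

The extremal game has exactly matched payoffs. Excluding such coincidences does not improve the bound.

**Theorem 4.2.** *In either setting, let $W'<W(\kappa,\beta)$. For suitable degrees and pure defaults, there is a nonempty open set of triples $(A,x_1,y_1)$, with $A\in(0,1)^{5\times5}$, on which $\liminf_T\mathrm{Loss}_T\ge W'$ under any tie-breaking.*

In game trees, no bound below 1 holds uniformly for small $\beta$.

**Theorem 4.3.** *Let $\kappa\ge1$, let $r\ge1$ be an integer, let $k=\lceil\kappa r\rceil$, and let $0<\beta<1/(r+1)$. There is a game with no chance moves and $k+2$ binary information sets with the following properties. Each player uses Rule V with tolerance $\beta$ at its first decision, and Rule P with degrees $(\kappa,1)$ is used elsewhere.*

1. *The standard run has $\mathrm{Loss}_T\ge1-1/k$ for every $T$.*
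2. *If $\kappa>1$ and $\gamma>0$, then $\liminf_T\mathrm{Loss}_T\ge1-1/k-\gamma$ on a nonempty open set of payoffs and first-round strategies for the same tree, under any tie-breaking.*
3. *If $\beta\le1/(2r+2)$, there is a variant with one extra action in which only player 1's first decision uses Rule V, and player 2 uses Rule P with equal degrees. Its standard run has $\liminf_T\mathrm{Loss}_T\ge1-1/k-2r\beta$.*

For $\beta\le1/4$, taking $r=\lceil1/\beta\rceil-2$ in part 1 gives loss at least $1-2\beta$. Taking $r$ of order $\beta^{-1/2}$ in part 3 gives loss $1-O(\sqrt\beta)$.

Theorem 4.1 is proved in Appendices A and B, Theorem 4.2 in Appendix C, and Theorem 4.3 in Appendix D.

### 4.2 Analysis of the Bounds

Our matrix examples contain payoff differences of order $\beta$. The next result, proved in Appendix A.4, shows that large losses require fine payoff differences under its assumptions.

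**Proposition 4.4.** *In the one-sided setting, suppose that all entries of $A$ are multiples of $1/Q$, the default is pure, and the run is standard. Then*

$$
\limsup_{T\to\infty}\mathrm{Gap}_T\le\big(1+\kappa(m+1)Q\big)\beta.
$$

For a fixed rational game, the gap is then $O(\beta)$. Theorem 4.1 shows that no such bound is uniform over games, even with three rows and four columns.

## 5 Examples

### 5.1 Pref-CFR Attains the Worst Case in a 3×4 Game

For $0<s\le s_*$, put

$$
\lambda=\beta+s,\quad g=\beta/\lambda,\quad a=1-s-g,\quad c=1-\lambda s,\quad\theta=1-(\kappa-1)s,
$$

and define

$$
A^{(s)}=\begin{pmatrix}
1-g&a&0&\theta a\\
1&1-s&1&\theta(1-s)\\
c&c&c&c
\end{pmatrix}.\tag{1}
$$

Since $a=(1-\lambda)(1-g)$ and $\theta\in[0,1]$, all entries lie in $[0,1]$. Player 1's default is row 1. Player 2 has degrees $(1,\kappa,\kappa,1)$ in the one-sided setting, and default column 1 in the two-sided setting.

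Column 1 is played once. Afterwards the run uses $(1,2)$ with frequency $\lambda$ and $(2,3)$ with frequency $1-\lambda$. Player 2's mistakes raise player 1's realized payoff enough that the safe row 3 is never chosen. Column 4, which punishes player 1's average, is never chosen either.

### 5.2 Pref-CFR Loses Almost Everything in a Raising Game

Player 2 secretly chooses $D$ or $B$, with default $D$. Player 1 then passes through information sets $I_0,I_1,\dots,I_k$, choosing Raise or Stop at each. The default at $I_0$ is Stop. At the other sets, Raise is listed first and has degree $\kappa$.

| Leaf | Player 1's choice | Against $D$ | Against $B$ |
|---|---|---|---|
| $0$ | Stop at $I_0$ | $(r+1)\beta$ | $0$ |
| $i=1,\dots,k$ | Stop at $I_i$ | $\kappa r/k$ | $(i-1)/k$ |
| $k+1$ | Never stop | $0$ | $1$ |

Stopping at $I_k$ guarantees $1-1/k$. During training, however, player 2 plays one $D$ followed by $r$ copies of $B$, repeatedly. Every set after $I_0$ raises against $D$ and stops against $B$. The first raise therefore appears to be worth zero, and player 1 never makes it.

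## 6 Conclusion and Prospect

Under the BR updates, the vulnerability degree does not bound the loss. In the two matrix settings, the best uniform bound is $W(\kappa,\beta)$, even after any null set of games is excluded. In game trees, the loss can approach the whole payoff range. The proportional update of Section 3.2, used by both players, restores the intended matrix-game guarantee.

These are worst-case results, and they do not show that the poker strategies of Ju et al. are weak. We have not determined the matrix-game worst case under alternating or sampled updates. We also leave open whether part 2 of Theorem 4.3 has an analogue for $\kappa=1$.

## Impact Statement

This work is theoretical. It suggests that the exploitability of a stylized strategy should be measured directly rather than inferred from its training tolerance.

## A Proof of the Upper Bounds

### A.1 The Rescaled Run

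Label each round $t\ge2$ by a pair $(i,j)$. Each entry is the action chosen by the argmax, or 0 if that player used its default.

Take any sequence $T\to\infty$. By Arzelà–Ascoli, along a subsequence, every function

$$
\tau\mapsto T^{-1}\#\{t\le\tau T:\text{round }t\text{ has label }(i,j)\}
$$

converges uniformly on $[0,1]$ to a nondecreasing Lipschitz function. Hence $R_{\lfloor\tau T\rfloor}/T$ and $S_{\lfloor\tau T\rfloor}/T$ converge to Lipschitz functions $R(\tau)$ and $S(\tau)$ that vanish at 0. It suffices to bound

$$
G=\max_iR_i(1)+\max_jS_j(1).
$$

Put $M=\max_iR_i$ and $Y=\max_j\delta_jS_j$, where $\delta\equiv1$ in the two-sided setting. Statements about derivatives hold for almost every $\tau$. Recall that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

The derivatives of the limiting counts form a probability distribution on labels. Under it, let $p,q$ be the mean strategies and $v$ the mean payoff. Let $\lambda,\lambda_2$ be the probabilities that players 1 and 2 use their defaults. In the one-sided setting, $\lambda_2=0$. We have

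$$
R_i'=(Aq)_i-v,\qquad S_j'=v-(p^\top A)_j.
$$

The labels may be correlated, so $v$ need not equal $p^\top Aq$. Three facts constrain the limit.

- **(F1)** If row label $i\ne0$ has positive probability, then $R_i=M\ge\beta\tau$, and so $(Aq)_i-v=M'$. If column label $j\ne0$ has positive probability, then $\delta_j(v-(p^\top A)_j)=Y'$.
- **(F2)** If $\lambda>0$, then $M\le\beta\tau$. If $\lambda_2>0$, then $Y\le\beta_2\tau$.
- **(F3)** $M'\ge-\lambda$ and $Y'\ge-\lambda_2$.

For (F1) and (F2), a strict inequality between limiting scores or thresholds persists near $\tau$ for all large $T$, and so excludes the corresponding label there. For (F3), playing a pure action leaves its own regret unchanged. The largest score can therefore fall only in a default round, and then by at most 1.

**Lemma A.1.** *If $\lambda=\lambda_2=0$, then $M'=Y'=0$.*

*Proof.* Averaging (F1) gives $p^\top Aq-v=M'$ and $v-p^\top Aq=Y'\sum_jq_j/\delta_j$. Both right sides are nonnegative by (F3), and they sum to zero. ∎

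### A.2 The Opponent's Regret Grows at a Bounded Rate

Put $\psi=Y'/\kappa$ and $e=1-v-M'$. Since $M'=R_i'$ for some $i$, we have $e\ge0$.

**Lemma A.2.** *If $\lambda_2=0$, there are $s\in[0,1-\beta]$ and $\vartheta\in[0,1]$ such that*

$$
\psi=\vartheta s(1-\beta-s),\qquad e\ge\vartheta s(\beta+s).
$$

*This also holds when $\beta=0$.*

*Proof.* By (F3), $\psi\ge0$. If $\psi=0$, take $\vartheta=0$. Suppose $\psi>0$. By (F1),

$$
\psi\le v-(p^\top A)_j\quad\text{for every }j\text{ in the support of }q.\tag{2}
$$

Lemma A.1 excludes $\lambda=0$. If $\lambda=1$, then $v=p^\top Aq$, contradicting (2). Thus $0<\lambda<1$. Facts (F1) and (F2) give $M=\beta\tau$, so $M'=\beta$.

Write $p=\lambda d+(1-\lambda)\hat p$. Let $q_0$ be player 2's mean strategy conditional on row label 0. Then

$$
\hat p^\top Aq=v+\beta=1-e,\qquad q\ge\lambda q_0,\qquad v\le\lambda d^\top Aq_0+1-\lambda.
$$

The last two relations give $v-d^\top Aq\le1-\lambda$. Averaging (2) over $q$ yields

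$$
\psi\le\lambda(v-d^\top Aq)-(1-\lambda)\beta\le(1-\lambda)(\lambda-\beta).
$$

Averaging (2) over $q_0$ yields

$$
\psi\le(1-\lambda)(1-\hat p^\top Aq_0)\le\frac{1-\lambda}{\lambda}(1-\hat p^\top Aq)=\frac{1-\lambda}{\lambda}\,e.
$$

Take $s=\lambda-\beta>0$ and $\vartheta=\psi/(s(1-\lambda))$. ∎

### A.3 The Limiting Gap Is at Most W

**One-sided setting.** Wherever $M>\beta\tau$, fact (F2) and Lemma A.1 give $M'=0$. Hence $M(\tau)\le\beta\tau$ throughout. Define

$$
\rho_*=s_*(1-\beta-s_*),\qquad e_*=s_*(\beta+s_*),\qquad
\alpha=\frac{1-\beta-2s_*}{\beta+2s_*}\ge0.
$$

The concave function $f(s)=s(1-\beta-s)-\alpha s(\beta+s)$ is maximized at $s_*$, and $f(s_*)\ge f(0)=0$. Lemma A.2 therefore gives $\psi-\alpha e\le\rho_*-\alpha e_*$.

Let $E=\int_0^1e$. Since $Y\ge0$ and $\delta_j\ge1$, integration gives

$$
G\le\beta+Y(1)\le W(\kappa,\beta)+\kappa\alpha(E-e_*).
$$

This proves the bound if $\alpha=0$ or $E\le e_*$.

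Otherwise $s_*=1/(\kappa-1)$, and substitution shows that $W(\kappa,\beta)=1-e_*$. Payoffs are nonnegative, so

$$
G\le\lim_T\max_i(A\bar y_T)_i=M(1)+\int_0^1v=1-E<1-e_*.
$$

**Two-sided setting.** By (F2) and Lemma A.1, the function $\min\{M-\beta\tau,\,Y-\beta_2\tau\}$ has nonpositive derivative wherever it is positive. It is therefore never positive. Also, $\beta\le1/6$ gives $\beta_2\le\beta<(1-\beta)^2/4$.

If $M(1)\le\beta$ and $Y(1)\le\beta_2$, then $G\le\beta+(1-\beta)^2/4=W(1,\beta)$.

If $Y(1)>\beta_2$, then $M(1)\le\beta$. Let $\tau_0$ be the last time at which $Y\le\beta_2\tau$. After $\tau_0$ we have $\lambda_2=0$, so Lemma A.2 gives $Y'\le(1-\beta)^2/4$. Hence $Y(1)\le(1-\beta)^2/4$ and $G\le W(1,\beta)$.

If $M(1)>\beta$, exchange the players, using the payoffs $1-A_{ij}$. The same argument gives $G\le\beta_2+(1-\beta_2)^2/4\le W(1,\beta)$. ∎

### A.4 Proof of Proposition 4.4

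Let $M_t=\max_iR_t(i)$, which is a multiple of $1/Q$. Call $t$ *active* if $M_t>\beta t$. At an active time, $M_{t+1}\ge M_t$. If the next active time is $t'>t+1$, then

$$
M_t\le M_{t+1}\le\beta(t+1)<M_{t'}.
$$

Thus active times sharing one value of $M_t$ are consecutive. During such a block, the chosen row remains a maximizer, so the chosen index cannot increase. Each value therefore accounts for at most $m$ stretches of constant play, followed by at most one stretch of default play.

Appendix A.3 gives $\max_{t\le T}M_t\le\beta T+o(T)$. So there are at most $(m+1)Q\beta T+o(T)$ stretches.

Let $Y_t=\max_j\delta_jS_t(j)$, and let $(i_t,j_t)$ be the play in round $t$. For $t\ge2$,

$$
0\le Y_t-Y_{t-1}\le\delta_{j_{t+1}}(A_{i_tj_t}-A_{i_tj_{t+1}})\le\kappa(A_{i_tj_t}-A_{i_tj_{t+1}}).
$$

Over a stretch with constant $i_t$, the right side telescopes to at most $\kappa$. Summing over stretches proves the claim. ∎

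## B The 3×4 Game Attains W

Use the notation of Section 5.1, and put $\rho=s(1-\lambda)=\lambda a$.

**Lemma B.1.** *In game (1), suppose round 1 is $(1,1)$ and each of rounds $2,\dots,t$ is $(1,2)$ or $(2,3)$. Let $N_t$ count the rounds using row 1, and let $h_t=N_t-\lambda t$. Then*

$$
\begin{aligned}
R_t(1)&\le R_t(2)-gt,& S_t(1)&\le0,\\
R_t(2)&=\beta t+gh_t,& S_t(2)&=s+\rho t-sh_t,\\
R_t(3)&=R_t(2)+s(h_t-1),& S_t(3)&=s+\rho t+ah_t,
\end{aligned}
$$

*and $S_t(4)=S_t(2)+(\kappa-1)(\rho t-sgh_t)$. In particular, $m_t=\max\{S_t(2),S_t(3)\}\ge s+\rho t$. If $h_t\ge-1$, then $S_t(4)\le\kappa m_t$.*

*Proof.* Summing the entries of (1) gives

$$
\begin{aligned}
R_t(1)&=-(t-N_t),& S_t(1)&=-s(N_t-1),\\
R_t(2)&=gN_t,& S_t(2)&=s(1+t-N_t),\\
R_t(3)-R_t(2)&=s(N_t-1)-\lambda st,& S_t(3)&=s+aN_t,
\end{aligned}
$$

and $S_t(4)-S_t(2)=(1-\theta)((1-s)t-gN_t)$. Substitute $N_t=\lambda t+h_t$. ∎

Take $s=s_*$. The standard run begins with $(1,1)$, so $h_1=1-\lambda$. Suppose the lemma applies at time $t$ and $h_t\in(-\lambda,1-\lambda]$.

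Row 2 is the unique leader, and it exceeds the allowance exactly when $h_t>0$. Player 2 chooses column 3 if $h_t>0$ and column 2 otherwise. This also holds in the two-sided setting, where $m_t>\rho t>\beta_2t$.

The next round is thus $(2,3)$ if $h_t>0$ and $(1,2)$ otherwise. In both cases $h_{t+1}\in(-\lambda,1-\lambda]$, completing the induction.

Consequently $\bar x_T\to(\lambda,1-\lambda,0)$. Column 4 holds this strategy to $\theta(1-\lambda)$, while row 3 guarantees $c$. Hence

$$
\liminf_T\mathrm{Loss}_T\ge c-\theta(1-\lambda)=\beta+\kappa\rho=W(\kappa,\beta).
$$

Together with Appendix A, this proves Theorem 4.1. ∎

## C The Worst Case Is Approached on Open Sets

The run in Appendix B works because one number, $h_t$, controls both players. A perturbation can make their clocks drift apart. We add near-copies of row 2 and column 2 that correct the drift.

### C.1 The Construction

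We choose constants in the following order.

1. Fix a small $\gamma>0$.
2. Choose $s<s_*$ so that $\lambda=\beta+s$ is irrational and $\beta+\kappa\rho>W(\kappa,\beta)-\gamma$. In the two-sided setting, also require $\rho>\beta_2$.
3. Take a large integer $N$.
4. Take $0<\nu<1/N$ with $\operatorname{dist}(l\lambda,\mathbb Z)>5\nu$ for $1\le l\le N$.
5. Take $\varepsilon>0$ sufficiently small.

Constants in $O(\cdot)$ depend only on $\kappa,\beta,s$. Put

$$
\mu=(1-\lambda)/2,\qquad\chi=2\nu+(1-\lambda-\nu)/2.
$$

Start from $A^{(s)}$. Add a copy 0 of row 1, a copy $2'$ of row 2, and a copy $2'$ of column 2. Subtract $\gamma$ from row 3, and add $\gamma$ to column 4 in all other rows. Then make these changes in order.

- Subtract $\varepsilon\nu(1-g)$ from $A_{13}$ and $A_{23}$.
- For $i\in\{1,2\}$, set $A_{i2'}=A_{i2}-g\varepsilon(\mathbf 1_{i=1}-\lambda+\varepsilon\nu+\varepsilon\mu)$.
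- For every $j$, set $A_{2'j}=A_{2j}+g\varepsilon^2(\mathbf 1_{j=2'}+\tfrac12\mathbf 1_{j=3}-\chi)$.
- Set $A_{03}=\nu(1-g)$ and $A_{02'}=a-g\varepsilon(1-\lambda+\nu)$.

The open set consists of matrices entrywise within $\varepsilon^3$ of this one, together with first-round strategies within $\varepsilon^3$ of row 0 and column 1. We normalize the entries at the end. Defaults are as before. In the one-sided setting, columns $2,2',3$ have degree $\kappa$ and the others have degree 1.

We first study a *restricted run*. After round 1, player 1 applies Rule V using only the regrets of rows $2,2'$, with default row 1. Player 2 chooses a column of largest regret among $2,2',3$. Ties are arbitrary.

### C.2 The Two Clocks Stay Aligned

Define

$$
H_t=\frac{S_t(3)-S_t(2)}{1-g},\qquad
\phi_t=\frac{R_t(2)-\beta t}{g},\qquad z_t=\phi_t-H_t,
$$

$$
\zeta_t=H_t-\frac{S_t(2')-S_t(2)}{g\varepsilon},\qquad
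\sigma_t=\frac{R_t(2')-R_t(2)}{g\varepsilon}.
$$

Let $\xi^t=(z_t-\nu,\ \zeta_t+2\nu,\ \sigma_t)$. The first round gives $\phi_1=1-\lambda+O(\varepsilon)$ and $\xi^1=O(\varepsilon)$.

A restricted round $(i,j)\ne(1,3)$ gives the following increments, each up to $O(\varepsilon^2)$:

$$
\begin{aligned}
\Delta H&=\mathbf 1_{i=1}-\lambda+\varepsilon\nu,&
\Delta z&=\varepsilon(\mathbf 1_{(i,j)=(1,2')}-\nu),\\
\Delta\zeta&=\varepsilon(\mathbf 1_{i=2'}-\mu),&
\Delta\sigma&=\varepsilon(\mathbf 1_{j=2'}+\tfrac12\mathbf 1_{j=3}-\chi).
\end{aligned}\tag{3}
$$

Player 1 plays row 1 exactly when $\phi+\varepsilon\sigma^+\le0$. Otherwise it plays $2'$ if $\sigma>0$ and 2 if $\sigma<0$. Relative to column 2, the regrets of columns $2,2',3$ are

$$
0,\qquad g\varepsilon(H-\zeta),\qquad(1-g)H.
$$

Suppose $\xi$ has stayed in the box $K=[-\nu/3,\nu/3]^3$. Then

$$
-\lambda<z+\zeta<0<z<1-\lambda.
$$

Playing row 1 requires $H\le-z<0$, so $(1,3)$ does not occur. Except when $\phi$ is within $O(\varepsilon)$ of a cut point, play is as follows.

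| Position of $\phi$ | Row | Column |
|---|---|---|
| $\phi<z+\zeta$ | $1$ | $2$ |
| $z+\zeta<\phi<0$ | $1$ | $2'$ |
| $0<\phi<z$ | $2$ or $2'$ | $2'$ |
| $\phi>z$ | $2$ or $2'$ | $3$ |

By (3), $\Delta\phi=\mathbf 1_{i=1}-\lambda+O(\varepsilon)$. Thus $\phi$ stays within $O(\varepsilon)$ of $[-\lambda,1-\lambda]$. Modulo 1, it moves by $-\lambda+O(\varepsilon)$ each round.

**Lemma C.1.** *For all sufficiently small $\varepsilon$, every restricted run from the open set has $\xi^t\in K$ for all $t\ge1$.*

*Proof.* Define

$$
\Phi(\xi)=\mu|\xi_3|+\tfrac14\xi_2^2+\tfrac14(\xi_1+\xi_2)^2,
$$

and choose $\ell>0$ with $\{\Phi\le2\ell\}\subset K$.

Suppose that, along a sequence $\varepsilon\to0$, some restricted run reaches $\Phi>\ell$. The initial vector and the steps of $\xi$ are $O(\varepsilon)$. So the first crossing takes more than $L/\varepsilon$ rounds, for some fixed $L>0$.

Interpolate the last $\lfloor L/\varepsilon\rfloor$ steps up to this crossing, giving each step duration $\varepsilon$. A subsequence converges uniformly to a Lipschitz path $\xi$ on $[0,L]$ with

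$$
\Phi(\xi(\tau))\le\ell=\Phi(\xi(L)).\tag{4}
$$

We use Weyl's theorem (Kuipers & Niederreiter, 1974). For irrational $\lambda$, the fraction of $\phi,\phi-\lambda,\dots,\phi-(n-1)\lambda$ lying in an arc modulo 1 tends to the arc's length, uniformly in $\phi$ and the arc.

During $n$ rounds, $\xi$ moves by $O(n\varepsilon)$, and $\phi$ stays within $O(n\varepsilon)$ of such an orbit. Let $\varepsilon\to0$ and then $n\to\infty$. The table gives limiting frequency $-z-\zeta$ for the pair $(1,2')$, $-\zeta$ for column $2'$, and $1-\lambda-z$ for column 3. Rows 2 and $2'$ together have frequency $2\mu$. By (3), almost everywhere,

$$
\xi_1'=-\xi_1-\xi_2,\qquad\xi_2'=\mu w,\qquad\xi_3'=-\xi_2-\xi_1/2,
$$

where $w\in[-1,1]$, and $w=\operatorname{sign}\xi_3$ when $\xi_3\ne0$.

Since $|\xi_3|'=w\xi_3'$ almost everywhere,

$$
\frac{d\Phi}{d\tau}
=\mu w\Big(-\xi_2-\frac{\xi_1}2\Big)+\frac{\mu w\xi_2}2+\frac{(\xi_1+\xi_2)(\mu w-\xi_1-\xi_2)}2
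=-\frac{(\xi_1+\xi_2)^2}2.
$$

Together with (4), this forces $\Phi\equiv\ell$ and $\xi_1+\xi_2\equiv0$. Then $\xi_1'=0$, so $\xi_2'=0$ and $w=0$. Hence $\xi_3\equiv0$, which gives $\xi_2+\xi_1/2\equiv0$. It follows that $\xi\equiv0$, contradicting $\ell>0$. ∎

### C.3 The Restrictions Never Bind

Call a round *exceptional* if it uses row 2 or $2'$ with a column other than 3. For small $\varepsilon$, such a round is preceded by $|\phi|\le2\nu$. By the choice of $\nu$, times with $|\phi|\le2\nu$ are more than $N$ apart. Time 0 is one of them, since $\phi_0=0$. So at most $t/N$ of the first $t$ rounds are exceptional.

Let $N_t$ count round 1 and the later rounds using row 1. Summing the increments of $\phi$ gives $|N_t-\lambda t|\le1+O(\varepsilon t)$.

Identify copies with their originals, and replace exceptional rounds by $(2,3)$. This gives a history covered by Lemma B.1. Put $\eta=1/N+\nu+\varepsilon$. The actual regrets differ from those in the lemma by $O(\eta t)$, apart from a decrease of $\gamma t$ in $R_t(3)$ and $S_t(4)$. With $m_t=\max\{S_t(2),S_t(3)\}$, we obtain, for every $t\ge1$,

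$$
\begin{aligned}
R_t(0),R_t(1)&\le R_t(2)-gt+O(\eta t),&
R_t(3)&\le R_t(2)-\gamma t+O(\eta t),\\
S_t(1)&\le O(\eta t),&
S_t(4)&\le\kappa m_t-\gamma t+O(\eta t),
\end{aligned}
$$

and $m_t\ge\rho t-O(\eta t)$.

For small $\eta$, no excluded action is ever a maximizer. In the two-sided setting, we also have $m_t>\beta_2t$. By induction, every actual run is a restricted run.

Row 3 guarantees $c-\gamma-\varepsilon^3$. Column 4 holds $\bar x_T$ to $\theta(1-\lambda)+\gamma+O(\varepsilon)+o(1)$. For small $\varepsilon$, therefore,

$$
\liminf_T\mathrm{Loss}_T\ge W(\kappa,\beta)-4\gamma.
$$

It remains to normalize. All entries lie in $(-2\gamma,1+2\gamma)$. Carry out the construction with the tolerances multiplied by $1+4\gamma$. The conditions it needs, $\beta<1$ and, in the two-sided setting, $\beta_2<(1-\beta)^2/4$, persist for small $\gamma$.

Now replace each entry $A_{ij}$ by $(A_{ij}+2\gamma)/(1+4\gamma)$ and restore the original tolerances. The runs are unchanged, the entries lie in $(0,1)$, and the loss is divided by $1+4\gamma$. Since $W$ is continuous in $\beta$, a small enough $\gamma$ proves Theorem 4.2. ∎

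## D Proof for the Raising Game

For $1\le i\le k$, let

$$
Z_i=\kappa R(I_i,\mathrm{Raise})-R(I_i,\mathrm{Stop}).
$$

The set $I_i$ raises if $Z_i>0$ and stops if $Z_i<0$. In the standard run, it raises at a tie. Since $\kappa r/k>1-1/k$, leaf $k$ shows that $v^*\ge1-1/k$.

### D.1 The Standard Run Is Periodic

We claim that $I_0$ always stops and that the run has period $r+1$. In the first round of each period, player 2 plays $D$ and $I_1,\dots,I_k$ all raise. In the remaining $r$ rounds, player 2 plays $B$ and they all stop.

Suppose this pattern has held through round $l$ of a period, where $1\le l\le r+1$, and let $t$ be the current time.

*Player 2.* The regret of $D$ is nonpositive. The regret of $B$ rises by $(r+1)\beta$ in each $D$ round and is otherwise constant. Thus

$$
S_t(B)-\beta t=(r+1-l)\beta.\tag{5}
$$

*The later sets.* In a $D$ round, Raise is worth 0 and Stop is worth $\kappa r/k$. In a $B$ round, Raise is worth $i/k$ and Stop is worth $(i-1)/k$. Thus

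$$
Z_i=-(r+1-l)\kappa/k.\tag{6}
$$

*The opening.* The value of $I_1$ is zero in every round. No regret at $I_0$ is therefore positive.

These three facts give the claimed play in the next round. The average strategy stops at $I_0$ and earns zero against $B$, proving part 1. ∎

All strategies in this run are pure, and play at $I_0$ never changes. The same run therefore occurs under external sampling (Lanctot et al., 2009), with either simultaneous updates or alternating updates that take player 1 first.

### D.2 The Failure Persists on an Open Set

Let $\kappa>1$. Replace player 2's first strategy by $(1-\omega)D+\omega B$, where

$$
0<\omega<\min\{\beta,\ \kappa/(2k)\}.
$$

This lowers (5) by $\omega(r+1)\beta\in(0,\beta)$ and raises (6) by an amount in $(0,2\omega]$. Regrets at $I_0$ remain below $\beta$. The pattern from round 2 onward is unchanged, and every decision is now strict. Hence, for any fixed $T_0\ge2(r+1)$, the pattern persists through round $T_0$ under sufficiently small changes of payoffs and first-round strategies.

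Consider payoffs in $[0,1]$ within $\eta$ of the table, and first-round strategies within $\eta$ of those just chosen. Define:

- $g$, the payoff of leaf 0 against $D$ minus its payoff against $B$;
- $\Delta$, the smallest increase in payoff against $B$ from leaf $i$ to leaf $i+1$, over $1\le i\le k$;
- $b$, the largest difference in payoff against $D$ between leaf $i$ and leaf $k+1$, over $1\le i\le k$.

Impose the conditions

$$
g>(r+1)\beta,\qquad\kappa r\Delta>b.\tag{7}
$$

They define a set with nonempty interior for every small $\eta$. To satisfy them, slightly raise leaf 0 and lower leaves $1,\dots,k$ against $D$.

Suppose $I_0$ has stopped in rounds $2,\dots,t$. We show that it stops again. Constants below depend only on $\kappa,r,\beta$.

**The clock.** The quantity $S_t(B)-\beta t$ rises by $g-\beta$ in a $D$ round and falls by $\beta$ in a $B$ round. Player 2 plays $D$ exactly when it is nonpositive. It always exceeds $-\beta$, so by (7) each $D$ round is followed by at least $r$ rounds of $B$. Because it is bounded, the number of $D$ rounds is $t/(r+1)+O(\eta t+1)$.

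**The later sets.** Suppose all $Z_i>0$ before a $D$ round, as holds before round $r+2$. All these sets raise, so afterwards $Z_i>-b$.

Against $B$, Raise beats Stop by at least $\Delta$, whatever the later sets do. Thus $Z_i$ increases in every $B$ round, and it increases by at least $\kappa\Delta$ whenever $I_i$ stops. By (7), all $Z_i$ are positive before the next $D$ round. Including the first period, we conclude that $Z_i\ge-2$ throughout.

**The opening.** Let $U_i$ be the cumulative payoff of leaf $i$ against player 2's play. Let $F_i$ be the cumulative counterfactual value of $I_i$, and set $F_{k+1}=U_{k+1}$. Since

$$
Z_i=\kappa(F_{i+1}-F_i)-(U_i-F_i),
$$

we have $(\kappa-1)F_i\le\kappa F_{i+1}-U_i+2$. The count of $D$ rounds gives

$$
U_i=\frac{r(\kappa+i-1)}{k(r+1)}\,t+O(\eta t+1)\quad(1\le i\le k),\qquad
F_{k+1}=\frac{rt}{r+1}+O(\eta t+1).
$$

Using $\kappa i-(\kappa+i-1)=(\kappa-1)(i-1)$, backward induction yields

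$$
F_i\le\frac{r(i-1)}{k(r+1)}\,t+O(\eta t+1).
$$

In particular, $R_t(I_0,\mathrm{Raise})\le F_1\le C(\eta t+1)$, with $C$ independent of $T_0$ and $\eta$. The regret of Stop keeps its first-round value, which is below $\beta$.

Choose $T_0\ge\max\{2C/\beta,\,2(r+1)\}$. Then choose $\eta\le\min\{\beta/(2C),\,\gamma/2\}$ small enough to preserve the first $T_0$ rounds. For $t\ge T_0$, both regrets at $I_0$ are at most $\beta t$, so $I_0$ stops again.

The limiting average earns at most $\eta$ against $B$, while $v^*\ge1-1/k-\eta$. This proves part 2. ∎

### D.3 One Tolerance Suffices

Change leaf 0 to pay $(r\beta,0)$ against $(D,B)$. Add a terminal action Call at $I_0$ with payoffs $((2r+1)\beta,(2r+2)\beta)$. Let player 2 use Rule P with equal degrees, listing $D$ first.

Each period now consists of $(\mathrm{Stop},D)$ followed by $r$ rounds of $(\mathrm{Call},B)$. To verify this, suppose the pattern holds through round $l$ of a period. Then

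$$
R_t(I_0,\mathrm{Call})-\beta t=(r+1-l)\beta,\qquad S_t(B)-S_t(D)=(r+1-l)\beta.
$$

The later sets behave as in Appendix D.1, so Raise is worth zero at $I_0$. The regrets of Raise and Stop there are nonpositive. These facts give the claimed next round.

The limiting average calls with probability $r/(r+1)$ and otherwise stops. It earns $2r\beta$ against $B$, which proves part 3. ∎
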